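# The Price of Deadlock-Free Topologies in Asynchronous Decentralized SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous decentralized SGD (AD-SGD) avoids deadlock by giving each worker a role and using only links between different roles. Its generalization bounds, however, favor well-connected networks. This paper asks how much connectivity is lost under the best assignment of $k$ roles to an arbitrary network. For $k\ge3$, one assignment retains a fraction $1-2/k$ of the entire Laplacian in the positive semidefinite order. No guarantee above $1-2/(k+1)$ is possible, and for two roles no positive guarantee is possible. Nevertheless, two-coloring a random spanning tree at most doubles every effective resistance in expectation, and the factor two is optimal. Two roles can also preserve the bound $\mathcal O(1/(1-\lambda))$ on the worst-case consensus error, independently of the network size. Consequently, AD-SGD on a suitable bipartite subnetwork satisfies the convex stability and excess generalization bounds of the unrestricted network, up to universal constants.

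## Introduction

In AD-SGD, a worker that starts an averaging step waits for a neighbor to answer. A cycle of waiting workers is a deadlock. Lian et al. (2018) exclude such cycles by declaring each worker active or passive and allowing only active-passive links.

Deng et al. (2023) bound the generalization error of AD-SGD in terms of $1/(1-\lambda)$, where $\lambda$ is the second largest eigenvalue modulus of the mixing matrix. They recommend a well-connected topology, while their supplement recalls that the topology is designed to be bipartite. When the available links are given, these two requirements compete.

> *How much connectivity must be given up to assign the roles, and do the guarantees of the full network survive?*

The obvious assignments perform badly. Independent random roles disconnect a large ring with high probability. A cut of maximum weight can square the spectral gap. For example, take an even ring on $m$ workers with link weights $1/4$, and join all pairs of equal parity with weight $1/m^2$. This network has gap at least $1/(2m)$. Its unique maximum cut is the bare ring, whose gap is $\Theta(1/m^2)$.

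We study the question for any number $k$ of roles. If workers send requests only to higher roles, a waiting chain has at most $k-1$ links.

### Our Contributions

Table 1 lists the results. They require no assumption on degrees or weights, and no link weight is increased.

- We show that three is the least number of roles that always preserves the whole Laplacian up to a constant. The number needed to preserve a fraction $1-\varepsilon$ is determined to within one.
- We determine the exact price of $k$ roles for expected effective resistances. For the usual two roles, this gives the exact price for the mean-square consensus error.
- We prove a size-independent mixing bound for two roles, and transfer all three results to stability and excess generalization error.

| Roles | Quantity | Guarantee | Limit |
|---|---|---|---|
| $k\ge3$ | Laplacian | $\mathbf Q_\sigma\succeq(1-\frac2k)\mathbf Q$ | at most $1-\frac2{k+1}$ |
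| $k=2$ | Laplacian | no positive constant | at most $\frac1m$ on odd rings |
| $k\ge2$ | Resistances | $\mathbb E\,\mathbf Q_\sigma^+\preceq\frac k{k-1}\mathbf Q^+$ | optimal for every $k$ |
| $k=2$ | Worst-case consensus error | $\Gamma(\mathbf W_\sigma)\le\frac C{1-\lambda}$ | $C$ is not optimized |

Table 1: $\mathbf Q=\mathbf I-\mathbf W$ and $\lambda$ belong to the full network. The subscript $\sigma$ denotes the network that remains after roles are assigned.

## Related Work

**Topology in decentralized SGD.** Luo et al. (2020) and Even, Koloskova, and Massoulié (2024) handle communication conflicts by scheduling or locking. We keep the static roles of Lian et al. and optimize their placement. Xiao, Boyd, and Kim (2007) express the mean-square deviation of noisy averaging through the whole spectrum. Vogels, Hendrikx, and Jaggi (2022) show why such quantities matter in training. Le Bars et al. (2024) remove the topology from stability bounds for synchronous decentralized SGD. Our subject is the loss caused by deleting links.

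**Subgraphs with few colors.** A maximum cut keeps half of every cut. The analogous problem for vertex connectivity was posed by Thomassen (1989) and studied by Delcourt and Ferber (2015) and Yuster (2024). As the example above shows, preserving cuts does not preserve eigenvalues. Spectral sparsification (Batson, Spielman, and Srivastava 2012) preserves eigenvalues, but it increases weights and controls the number of edges rather than the number of colors.

**Origins of the techniques.** Theorem 1 uses circular colorings (Vince 1988). Its proof was suggested by Šverák's (1992) work on Hessians of perturbed quadratics. Optimizing over phases also appears in the max-cut heuristic of Burer, Monteiro, and Zhang (2002). The cancellation of determinants in Theorem 2 parallels volume sampling (Avron and Boutsidis 2013; Dereziński and Warmuth 2017). Theorem 3 uses duality for reweighted Cheeger inequalities (see Kwok, Lau, and Tung 2022), Matoušek's (1997) extrapolation method, and the spectral profile argument of Goel, Montenegro, and Tetali (2006).

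## Preliminaries

**Notation.** $\|\cdot\|$ is the Euclidean norm, $\mathbf A^+$ is the pseudoinverse, and $\succeq$ is the positive semidefinite order. The distance from a real number $t$ to the nearest integer is $|t|_\circ$.

### Networks and Roles

There are $m\ge2$ workers. The mixing matrix $\mathbf W=[w_{ij}]$ is symmetric and doubly stochastic, with positive diagonal. Its links $E=\{\{i,j\}:i\ne j,\ w_{ij}>0\}$ form a connected graph. The Laplacian $\mathbf Q=\mathbf I-\mathbf W$ satisfies
$$\mathbf v^\top\mathbf Q\mathbf v=\sum_{\{i,j\}\in E}w_{ij}(v_i-v_j)^2.$$
Let $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_m$ be the eigenvalues of $\mathbf W$, and put $\lambda=\lambda(\mathbf W)=\max\{\lambda_2,-\lambda_m\}<1$. We also use
$$\kappa(\mathbf W)=\frac1m\sum_{r=2}^m\frac1{1-\lambda_r^2},\qquad \Gamma(\mathbf W)=\sum_{t\ge0}\max_{i,j}\Big|(\mathbf W^t)_{ij}-\frac1m\Big|.$$
Both quantities are at most $1/(1-\lambda)$.

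**Definition 1 (Role assignment).** *Given $\sigma:[m]\to[k]$, the matrix $\mathbf W_\sigma$ is obtained by deleting all links between equal roles and returning their weight to the diagonal. Its Laplacian is $\mathbf Q_\sigma=\mathbf I-\mathbf W_\sigma$.*

Since $\mathbf Q_\sigma\preceq\mathbf Q$, every assignment satisfies
$$\lambda_r(\mathbf W_\sigma)\ge\lambda_r(\mathbf W)\ge-\lambda\quad\text{for all }r.\tag{1}$$

### Stability and Generalization

Let $\mathcal S=\{\mathbf z_1,\dots,\mathbf z_n\}$ be an i.i.d. sample. For a loss $f$, let $F$ and $F_{\mathcal S}$ be the population and empirical risks, and let $\mathbf x^*$ minimize $F$. The excess generalization error of an algorithm $\mathcal A$ is $\epsilon_{\rm exc}=\mathbb E F(\mathcal A(\mathcal S))-F(\mathbf x^*)$.

The uniform stability $\epsilon_{\rm stab}$ is the supremum of $\mathbb E_{\mathcal A}[f(\mathcal A(\mathcal S);\mathbf z)-f(\mathcal A(\mathcal S');\mathbf z)]$ over $\mathbf z$ and over samples that differ in one point. By Theorem 2.2 of Hardt, Recht, and Singer (2016),
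$$\mathbb E[F(\mathcal A(\mathcal S))-F_{\mathcal S}(\mathcal A(\mathcal S))]\le\epsilon_{\rm stab}.\tag{2}$$

### Asynchronous Decentralized SGD

We use the iteration of Deng et al. (2023) on the restricted network. The local models $\mathbf x_t(i)$ are the columns of $\mathbf X_t$, and all start at a fixed point $\mathbf x_1$. The update is
$$\mathbf X_{t+1}=\mathbf X_t\mathbf W_\sigma-\alpha\,\mathbf g_t\mathbf e_{i_t}^\top,\qquad \mathbf g_t=\nabla f(\mathbf x_{t-\tau_t}(i_t);\mathbf z_{j_t}).$$
The indices $j_t$ are independent and uniform on $[n]$. The consensus model is $\mathbf x_t=\frac1m\sum_i\mathbf x_t(i)$, and the output is $\overline{\mathbf x}_T=\frac1T\sum_{t=1}^T\mathbf x_t$.

An *arbitrary schedule* is any fixed sequence of workers $i_t$. In a *uniform schedule*, the $i_t$ are independent and uniform on $[m]$, and independent of the data and the $j_t$.

## Connectivity Under Role Assignments

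All proofs are in the supplementary materials.

### Three or More Roles

We first give each worker a phase $\theta_i$ on the circle $\mathbb R/\mathbb Z$. Let $\mathbf Q_{\theta,p}$ be the Laplacian of the links with $|\theta_i-\theta_j|_\circ>p$.

**Theorem 1.** *For every $\mathbf W$ and every $0<p<1/2$, there are phases such that*
$$\mathbf Q_{\theta,p}\succeq(1-2p)\,\mathbf Q.$$
*The constant is optimal when $p=1/r$ for an integer $r\ge3$, and when $p=r/(2r+1)$ for an integer $r\ge1$.*

*For $0<\varepsilon\le\frac12-p$, the constant $1-2p-2\varepsilon$ is reached by a local search with at most $m/(\varepsilon^5w_{\min})$ steps. Each step solves one eigenvalue problem, and $w_{\min}$ is the smallest link weight.*

Independent uniform phases retain each link with probability $1-2p$. Theorem 1 says that a single choice of phases does at least as well as this average in every direction at once. Dividing the circle into $k$ equal arcs turns phases into roles.

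**Corollary 1.** *For every $\mathbf W$ and $k\ge3$, some assignment of $k$ roles satisfies*
$$\Big(1-\frac2k\Big)\mathbf Q\preceq\mathbf Q_\sigma\preceq\mathbf Q,\qquad 1-\lambda(\mathbf W_\sigma)\ge\Big(1-\frac2k\Big)(1-\lambda).$$
*In the matrix inequality, no constant above $1-2/(k+1)$ holds for all networks. For $k=2$, no positive constant does.*

Thus, for $0<\varepsilon<1$, the number of roles needed to retain a fraction $1-\varepsilon$ of every Laplacian is $\lceil2/\varepsilon\rceil$ or $\lceil2/\varepsilon\rceil-1$. With three roles, the factor $1/(1-\lambda)$ in any convex or non-convex analysis grows by a factor of at most three.

### Two Roles: Mean-Square Case

Two roles cannot preserve all directions simultaneously, but they can preserve each direction on average. Draw a spanning tree with probability proportional to the product of its link weights, for instance by the algorithm of Wilson (1996). Then choose a uniform proper $k$-coloring of the tree. For $k=2$, a worker's role is the parity of its depth, up to exchanging the roles. The matrix $\mathbf W_\sigma$ keeps *all* links between different roles, including those outside the tree.

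**Theorem 2.** *For every $\mathbf W$ and $k\ge2$, this assignment leaves the network connected and satisfies*
$$\mathbb E\,\mathbf Q_\sigma^+\preceq\frac k{k-1}\,\mathbf Q^+.$$
*For each $k$, no rule that leaves the network connected has a smaller universal constant. For $k=2$,*
$$\mathbb E\,\kappa(\mathbf W_\sigma)\le2\,\kappa(\mathbf W),$$
*and this factor is also optimal.*

Testing the first inequality on $\mathbf e_i-\mathbf e_j$ bounds the effective resistance between any two workers.

The second inequality has a direct meaning for AD-SGD. Suppose the gradients are independent, centered, and have second moment $s^2$. Under a uniform schedule, the mean-square consensus error then converges to exactly $\alpha^2s^2\kappa(\mathbf W_\sigma)/m$. Hence the price of bipartiteness for this error, over all networks, is exactly two. By Markov's inequality, $\mathcal O(1/\varepsilon)$ trees suffice in expectation to find an assignment within a factor $2+\varepsilon$.

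### Two Roles: Worst Case

An arbitrary schedule may concentrate on the worst-connected workers, so it requires a bound on every entry of $\mathbf W_\sigma^t$.

**Theorem 3.** *For every $\mathbf W$, some assignment of two roles satisfies*
$$\max_{i,j}\Big|(\mathbf W_\sigma^t)_{ij}-\frac1m\Big|\le14\exp\Big(-\tfrac1{32}\big((1-\lambda)t\big)^{1/4}\Big)\quad\text{for all integers }t\ge0.$$
*In particular, $\Gamma(\mathbf W_\sigma)\le C/(1-\lambda)$ for a universal constant $C$.*

A local update therefore spreads on the time scale $1/(1-\lambda)$ of the full network, whatever its size. The assignment is a maximum cut for auxiliary capacities chosen by a minimax argument. Unlike Theorems 1 and 2, this is only an existence result, and its constant is large.

## Stability and Excess Generalization Error

**Assumption 1 (Loss).** *For every $\mathbf z$, the function $f(\cdot;\mathbf z)$ is convex, $L$-Lipschitz and $\beta$-smooth on $\mathbb R^d$.*

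**Assumption 2 (Delay).** *The delays are fixed in advance, with $0\le\tau_t\le\min\{\overline\tau,t-1\}$.*

**Lemma 1.** *Suppose that $\mathbf W_\sigma$ is connected and the loss is $L$-Lipschitz. Under any schedule, $\|\mathbf x_t-\mathbf x_t(i)\|\le\alpha L\,\Gamma(\mathbf W_\sigma)$. Under a uniform schedule,*
$$\Big(\frac1m\sum_i\mathbb E\|\mathbf x_t-\mathbf x_t(i)\|^2\Big)^{1/2}\le3\alpha L\,\kappa(\mathbf W_\sigma).$$

**Theorem 4.** *Let Assumptions 1 and 2 hold, and let $\alpha\le2m/\beta$. In each case below, there is an assignment depending only on $\mathbf W$ for which*
$$\epsilon_{\rm stab}\le\frac{2L^2\alpha T}{nm}+\frac{2\beta L^2\alpha^2T}{m}\Big(D+\frac{\overline\tau}m\Big),$$
$$\epsilon_{\rm exc}\le\epsilon_{\rm stab}+\frac{m\|\mathbf x_1-\mathbf x^*\|^2}{2\alpha T}+\frac{\alpha L^2}{2m}+\frac{\beta\alpha^2L^2}2\Big(D+\frac{\overline\tau}m\Big)^2.$$

1. *For $k\ge3$ roles and an arbitrary schedule, $D=\frac k{(k-2)(1-\lambda)}$.*
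2. *For two roles and a uniform schedule, $D=6\kappa(\mathbf W)\le\frac6{1-\lambda}$.*
3. *For two roles and an arbitrary schedule, $D=\frac C{1-\lambda}$.*

With $D=1/(1-\lambda)$, the stability bound is the one that Corollary 1 of Deng et al. (2023) gives for the unrestricted network. Theorem 4 recovers it on a deadlock-free subnetwork, up to a universal constant. The second case can be much smaller: on a ring, $\kappa=\Theta(m)$ while $1/(1-\lambda)=\Theta(m^2)$. The term independent of $n$ is inherited from their argument, and we do not claim that it is necessary.

## Conclusion

The roles that prevent deadlock in AD-SGD can be assigned at a constant cost on every network. Three roles preserve the entire Laplacian. Two roles cost exactly a factor two in mean-square consensus error, and they preserve the standard worst-case consensus bound up to a constant.

Two questions are not settled here. One is the best constant in Corollary 1, which lies between $1-2/k$ and $1-2/(k+1)$. The other is whether two roles can always retain a constant fraction of $1-\lambda$ itself. Theorem 4 does not need this.

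# Supplementary Materials

## A Theoretical Proofs

### A.1 Proof of Theorem 1 (phases)

**Existence.** Fix $0<\varepsilon\le\frac12-p$, and define
$$\chi(t)=\min\{1,(|t|_\circ-p)_+/\varepsilon\}.$$
This function is continuous, has period one, and has mean $\delta=1-2p-\varepsilon$. Hence there is a periodic $C^2$ function $\psi$ with $\psi''=\chi-\delta$. Put
$$\Psi(\theta)=\sum_{\{i,j\}\in E}w_{ij}\,\psi(\theta_i-\theta_j).$$
Since $\chi\le1$, and $\chi(t)=0$ whenever $|t|_\circ\le p$, every $\theta$ satisfies
$$\nabla^2\Psi(\theta)=\sum_{\{i,j\}\in E}w_{ij}\big(\chi(\theta_i-\theta_j)-\delta\big)(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^\top\preceq\mathbf Q_{\theta,p}-\delta\mathbf Q.\tag{A.1}$$
The function $\Psi$ attains its minimum on the torus $(\mathbb R/\mathbb Z)^m$, and its Hessian there is positive semidefinite. Thus $\mathbf Q_{\theta,p}\succeq(1-2p-\varepsilon)\mathbf Q$ at a minimizer. There are finitely many sets of links, so one of them occurs along a sequence $\varepsilon\to0$. That set achieves $1-2p$.

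**Local search.** If $\nabla^2\Psi(\theta)\succeq-\varepsilon\mathbf Q$, stop. Then (A.1) gives the constant $1-2p-2\varepsilon$.

Otherwise, choose $\mathbf v$ with $\mathbf v^\top\mathbf Q\mathbf v=1$ and $\mathbf v^\top\nabla^2\Psi(\theta)\mathbf v<-\varepsilon$. Choose its sign so that $\langle\nabla\Psi(\theta),\mathbf v\rangle\le0$. On each link, $|v_i-v_j|\le w_{\min}^{-1/2}$. The second derivative of $s\mapsto\Psi(\theta+s\mathbf v)$ is therefore Lipschitz with constant
$$\varepsilon^{-1}\sum_Ew_{ij}|v_i-v_j|^3\le\varepsilon^{-1}w_{\min}^{-1/2}.$$
The step $s=\varepsilon^2\sqrt{w_{\min}}$ decreases $\Psi$ by at least $\varepsilon s^2/2-\varepsilon s^2/6=\varepsilon^5w_{\min}/3$. Because $|\psi''|\le1$, the oscillation of $\psi$ is at most $1/8$. Since $\sum_Ew_{ij}\le m/2$, the oscillation of $\Psi$ is at most $m/16$. This bounds the number of steps.

**Optimality.** We use two examples.

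(a) Take $r$ workers with $w_{ij}=1/r$ for all $i,j$. If the link $\{i,j\}$ is deleted, the energy of $\mathbf e_i-\mathbf e_j$ falls from $2$ to at most $2-4/r$. The retained fraction is at most $1-2/r$.

(b) Take a ring of $m$ workers with weights $1/3$. If the link $\{m,1\}$ is deleted, the vector $(1,2,\dots,m)$ retains a fraction at most $\frac{m-1}{(m-1)+(m-1)^2}=\frac1m$ of its energy. By symmetry, the same bound holds for any deleted link.

For $p=1/r$, any $r$ phases include two at distance at most $p$. Example (a) then gives the upper bound $1-2p$.

For $p=r/(2r+1)$, take the ring with $m=2r+1$. If all links were retained, every phase difference would lie, modulo one, strictly within $1/(2m)$ of $1/2$. Their sum would lie strictly within $1/2$ of $m/2$, and so could not be an integer. This is a contradiction, and (b) gives the upper bound $1/m=1-2p$. ∎

### A.2 Proof of Corollary 1 (three or more roles)

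Apply Theorem 1 with $p=1/k$. Represent the phases in $[0,1)$, and set $\sigma(i)=1+\lfloor k\theta_i\rfloor$. Workers with equal roles have phase distance less than $1/k$, so $\mathbf Q_\sigma\succeq\mathbf Q_{\theta,1/k}\succeq(1-2/k)\mathbf Q$.

It follows that $1-\lambda_2(\mathbf W_\sigma)\ge(1-2/k)(1-\lambda)$. By (1), we also have $1+\lambda_m(\mathbf W_\sigma)\ge1-\lambda$.

Finally, $k$ roles must delete a link in example (a) with $r=k+1$. Two roles must delete a link in example (b) whenever $m$ is odd. ∎

### A.3 Proof of Theorem 2 (random spanning trees)

The weight $w(\mathcal F)$ of a forest is the product of its link weights. Let $Z$ be the total weight of the spanning trees. Fix $\mathbf v\perp\mathbf 1$, and put
$$R=\sum_{\mathcal F}w(\mathcal F)\Big(\sum_{i\in\mathcal F_1}v_i\Big)^2.$$
Here $\mathcal F$ ranges over spanning forests with two components, and $\mathcal F_1$ is either component. Then
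$$\mathbf v^\top\mathbf Q^+\mathbf v=R/Z.\tag{A.2}$$
Indeed, for $\mathbf v=\mathbf e_i-\mathbf e_j$ this is Kirchhoff's formula for effective resistance, and these values determine a quadratic form on $\mathbf 1^\perp$.

Define $Z_\sigma$ and $R_\sigma$ in the same way, using only links between different roles. A spanning tree has $k(k-1)^{m-1}$ proper colorings, so
$$\Pr(\sigma)=\frac{Z_\sigma}{k(k-1)^{m-1}Z}.$$
A spanning forest with two components has $k^2(k-1)^{m-2}$ proper colorings, so $\sum_\sigma R_\sigma=k^2(k-1)^{m-2}R$. The restricted network contains the sampled tree and is therefore connected. Applying (A.2) to it gives
$$\mathbb E\,\mathbf v^\top\mathbf Q_\sigma^+\mathbf v=\sum_{\sigma:Z_\sigma>0}\frac{R_\sigma}{k(k-1)^{m-1}Z}\le\frac k{k-1}\,\mathbf v^\top\mathbf Q^+\mathbf v.$$
All these matrices annihilate $\mathbf 1$, so the first inequality follows.

Next, observe that
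$$2m\,\kappa(\mathbf W)=\operatorname{tr}\mathbf Q^++\sum_{r\ge2}\frac1{1+\lambda_r}.\tag{A.3}$$
For $k=2$, the first term at most doubles in expectation. By (1), the second does not increase.

**Optimality.** Take $w_{ij}=1/m$ for all $i,j$, so that $\operatorname{tr}\mathbf Q^+=m-1$. If the roles have sizes $m_1,\dots,m_k$, then
$$\operatorname{tr}\mathbf Q_\sigma=m-\frac1m\sum_am_a^2\le\Big(1-\frac1k\Big)m.$$
For a connected restriction, Cauchy–Schwarz gives $\operatorname{tr}\mathbf Q_\sigma^+\ge(m-1)^2/\operatorname{tr}\mathbf Q_\sigma$. The ratio $\operatorname{tr}\mathbf Q_\sigma^+/\operatorname{tr}\mathbf Q^+$ is thus at least $\frac{m-1}m\cdot\frac k{k-1}$. Now let $m\to\infty$.

For $\kappa$, take an odd ring with weights $1/3$. Its connected bipartite restrictions are spanning paths. The trace of the Laplacian pseudoinverse is $(m^2-1)/4$ for the ring and $(m^2-1)/2$ for the path. The second term in (A.3) is $\mathcal O(m)$ for both, so the ratio of the values of $\kappa$ tends to two. ∎

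### A.4 Technical Lemmas for Theorem 3

Put $\gamma=1-\lambda$ and $\phi(s)=(\ln(es))^{-3/2}$. Let $\mathcal U$ be the family of nonempty sets of at most $m/2$ workers. Given weights $y_U\ge0$ for $U\in\mathcal U$, define
$$\rho_{ij}=\sum_Uy_U|\mathbf 1_U(i)-\mathbf 1_U(j)|,\qquad N_i=\sum_{U\ni i}y_U\,\phi(|U|).$$
Note that $\rho_{ij}\le(N_i+N_j)/\phi(m)$. We read $0/0$ as zero.

**Lemma 2.** *With $\eta=2^{-19}\gamma$, all such weights satisfy*
$$\frac14\sum_Ew_{ij}\frac{\rho_{ij}^2}{N_i+N_j}\ge\eta\sum_iN_i.$$

**Proof.** We construct vectors $\mathbf h_i\in\ell_2$ with three properties:

- each coordinate is nonzero for at most $2m/3$ workers;
- $\|\mathbf h_i-\mathbf h_j\|\le2\rho_{ij}$;
- $\|\mathbf h_i\|\ge N_i/64$.

*Step 1: embedding into $\ell_q$.* For $q\in\{2,4,8,\dots\}$, define vectors in $\mathbb R^m$ by
$$\mathbf a_i=\sum_{U\ni i}y_U|U|^{-1/q}\mathbf 1_U,\qquad \mathbf b_i(l)=\Big(\mathbf a_i(l)-\tfrac34\mathbf a_l(l)\Big)_+.$$
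Each vector $|U|^{-1/q}\mathbf 1_U$ has unit $\ell_q$ norm, so $\|\mathbf b_i-\mathbf b_j\|_q\le\|\mathbf a_i-\mathbf a_j\|_q\le\rho_{ij}$. Also, $\|\mathbf b_i\|_q\ge\mathbf a_i(i)/4$. Since $\sum_i\mathbf a_i(l)\le\frac m2\mathbf a_l(l)$, at most $2m/3$ workers $i$ have $\mathbf b_i(l)>0$.

*Step 2: passing to $\ell_2$.* On nonnegative vectors, consider the Mazur map $M(\mathbf b)=\|\mathbf b\|_q^{1-q/2}\mathbf b^{q/2}$, with entrywise powers and $M(\mathbf 0)=\mathbf 0$. It preserves supports and satisfies $\|M(\mathbf b)\|=\|\mathbf b\|_q$. At $\|\mathbf b\|_q=1$, its derivative in direction $\boldsymbol\xi$ is
$$\tfrac q2\,\mathbf b^{q/2-1}\boldsymbol\xi-\big(\tfrac q2-1\big)\langle\mathbf b^{q-1},\boldsymbol\xi\rangle\,\mathbf b^{q/2}.$$
By Hölder's inequality, this has Euclidean norm at most $(q-1)\|\boldsymbol\xi\|_q$. By homogeneity, $M$ is $q$-Lipschitz from $\ell_q$ to $\ell_2$. Set $\mathbf h_i^{(q)}=M(\mathbf b_i)/q$.

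*Step 3: combining the exponents.* Let $\mathbf h_i=\bigoplus_qq^{-1/4}\mathbf h_i^{(q)}$. Since $\sum_qq^{-1/2}<4$, the first two properties hold. Cauchy–Schwarz gives
$$2\|\mathbf h_i\|\ge\sum_qq^{-1/2}\|\mathbf h_i^{(q)}\|\ge\frac14\sum_{U\ni i}y_U\sum_qq^{-3/2}|U|^{-1/q}\ge\frac{N_i}{4\cdot2^{3/2}e}.$$
In the last step we keep one $q$ between $\ln(e|U|)$ and $2\ln(e|U|)$. This proves the third property.

*Step 4: applying the spectral gap.* Put $\mathbf u_i=\mathbf h_i/\sqrt{\|\mathbf h_i\|}$. Then
$$(\|\mathbf h_i\|+\|\mathbf h_j\|)\,\|\mathbf u_i-\mathbf u_j\|^2\le2\|\mathbf h_i-\mathbf h_j\|^2.$$
To see this, fix the norms $a$ and $b$ of $\mathbf h_i$ and $\mathbf h_j$. Both sides are affine in the cosine of the angle between the vectors. At cosines $1$ and $-1$, the inequality follows from $a+b\le(\sqrt a+\sqrt b)^2\le2(a+b)$.

A vector $\mathbf v$ supported on at most $2m/3$ workers satisfies
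$$\mathbf v^\top\mathbf Q\mathbf v\ge\gamma\big(\|\mathbf v\|^2-\langle\mathbf v,\mathbf 1\rangle^2/m\big)\ge\gamma\|\mathbf v\|^2/3.$$
Applying this to each coordinate of $(\mathbf u_i)$ yields
$$\frac\gamma{192}\sum_iN_i\le\frac\gamma3\sum_i\|\mathbf h_i\|\le\sum_Ew_{ij}\|\mathbf u_i-\mathbf u_j\|^2\le512\sum_Ew_{ij}\frac{\rho_{ij}^2}{N_i+N_j}.$$
The lemma follows because $4\cdot192\cdot512<2^{19}$. ∎

**Lemma 3.** *There is an assignment of two roles such that, for $1\le s\le m/2$, every nonnegative $\mathbf v$ with at most $s$ nonzero entries satisfies*
$$\mathbf v^\top\mathbf Q_\sigma\mathbf v\ge\frac{2^{-20}\gamma}{\ln^3(es)}\|\mathbf v\|^2.$$

**Proof.** Consider symmetric link capacities $0\le c_{ij}\le w_{ij}/\phi(m)$. Let $c(\partial U)$ be the total capacity of the links leaving $U$, and define
$$H_U(c)=c(\partial U)-\phi(|U|)\sum_{i\in U}\Big(\eta+\sum_{j:\{i,j\}\in E}\frac{c_{ij}^2}{w_{ij}}\Big).$$
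For a probability vector $y$ on $\mathcal U$,
$$\sum_Uy_UH_U(c)=\sum_E\Big(c_{ij}\rho_{ij}-\frac{c_{ij}^2}{w_{ij}}(N_i+N_j)\Big)-\eta\sum_iN_i.$$
The choice $c_{ij}=w_{ij}\rho_{ij}/(2(N_i+N_j))$ is admissible, and by Lemma 2 it makes this expression nonnegative. The expression is continuous, concave in $c$ and linear in $y$, and both domains are compact and convex. By the minimax theorem, a single $c$ satisfies $H_U(c)\ge0$ for all $U\in\mathcal U$.

Let $\sigma$ be a maximum cut for these capacities, and let $E_\sigma$ be its set of links. It contains at least half of the capacity of every $\partial U$. Otherwise, exchanging the roles inside $U$ would increase the cut.

Apply $H_U(c)\ge0$ to the level sets $U=\{i:v_i^2>t\}$ and integrate over $t>0$. With $B=\sum_Ec_{ij}^2(v_i^2+v_j^2)/w_{ij}$, we obtain
$$\phi(s)\big(\eta\|\mathbf v\|^2+B\big)\le2\sum_{E_\sigma}c_{ij}|v_i^2-v_j^2|\le2\sqrt{2B\,\mathbf v^\top\mathbf Q_\sigma\mathbf v}\le\phi(s)B+\frac{2\,\mathbf v^\top\mathbf Q_\sigma\mathbf v}{\phi(s)}.$$
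The second inequality is Cauchy–Schwarz, and the third is the arithmetic-geometric mean inequality. Canceling $\phi(s)B$ proves the lemma. ∎

### A.5 Proof of Theorem 3 (worst-case mixing)

Take $\sigma$ from Lemma 3 and fix a worker $i$. For real $t\ge0$, the vector $\boldsymbol\pi=e^{-t\mathbf Q_\sigma/2}\mathbf e_i$ is a probability vector. Define
$$u_i(t)=\|\boldsymbol\pi-\mathbf 1/m\|^2=(e^{-t\mathbf Q_\sigma})_{ii}-1/m.$$
Write $u=u_i(t)$. Then $0<u\le1$ and $u'=-\boldsymbol\pi^\top\mathbf Q_\sigma\boldsymbol\pi$.

Subtract a median from all entries of $\boldsymbol\pi$ to obtain $\mathbf a$. A median minimizes the $\ell_1$ deviation and the mean minimizes the $\ell_2$ deviation. Hence $\|\mathbf a\|_1\le1$ and $\|\mathbf a\|^2\ge u$.

The two vectors $\mathbf v^\pm=(\pm\mathbf a-u/4)_+$ each have at most $\min\{m/2,4/u\}$ nonzero entries, and
$$\|\mathbf v^+\|^2+\|\mathbf v^-\|^2\ge\|\mathbf a\|^2-\tfrac u2\|\mathbf a\|_1\ge\tfrac u2.$$
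On every link $\{j,l\}$, we have $|v^+_j-v^+_l|+|v^-_j-v^-_l|\le|\pi_j-\pi_l|$. Lemma 3 therefore gives
$$u'\le-\frac{2^{-21}\gamma\,u}{\ln^3(4e/u)},\qquad\text{so}\qquad\frac d{dt}\ln^4(4e/u)\ge2^{-19}\gamma.$$
Integrating yields $u_i(t)\le4e\exp(-(\gamma t)^{1/4}/32)$.

Now let $t$ be an integer. By (1), every eigenvalue $\mu$ of $\mathbf W_\sigma$ satisfies $|\mu|^t\le e^{-t(1-\mu)}+\lambda^t$. The spectral decomposition and Cauchy–Schwarz give
$$\max_{i,j}|(\mathbf W_\sigma^t)_{ij}-1/m|\le\max_iu_i(t)+\lambda^t.$$
Since $\lambda^t\le e^{-\gamma t}\le e\exp(-(\gamma t)^{1/4})$ and $5e<14$, the stated bound follows. Comparing its sum with an integral gives $\Gamma(\mathbf W_\sigma)\le14(1+24\cdot32^4/\gamma)\le C/\gamma$. ∎

### A.6 Proof of Lemma 1 (consensus error)

Let $\boldsymbol\Pi=\mathbf I-\mathbf 1\mathbf 1^\top/m$ and $\mathbf G_s=\mathbf g_s\mathbf e_{i_s}^\top$. Since all workers start at the same point,
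$$\mathbf X_t\boldsymbol\Pi=-\alpha\sum_{s<t}\mathbf G_s\mathbf W_\sigma^{t-1-s}\boldsymbol\Pi.\tag{A.4}$$
Taking column $i$ and using $\|\mathbf g_s\|\le L$ proves the first claim.

For a uniform schedule, write $\kappa=\kappa(\mathbf W_\sigma)$, and let $\overline{\mathbf G}_s$ be the conditional mean of $\mathbf G_s$ given the past. Each of its columns has norm at most $L/m$. These means contribute at most $\alpha L/(\sqrt m\,(1-\lambda(\mathbf W_\sigma)))$ to the Frobenius norm of (A.4).

The remaining terms are orthogonal martingale differences. For a fixed matrix $\mathbf B$,
$$\mathbb E\|(\mathbf G_s-\overline{\mathbf G}_s)\mathbf B\|_F^2\le\mathbb E\|\mathbf G_s\mathbf B\|_F^2\le L^2\|\mathbf B\|_F^2/m.$$
Moreover, $\sum_{r\ge0}\|\mathbf W_\sigma^r\boldsymbol\Pi\|_F^2=m\kappa$. Hence
$$\Big(\frac1m\mathbb E\|\mathbf X_t\boldsymbol\Pi\|_F^2\Big)^{1/2}\le\alpha L\Big(\sqrt{\frac\kappa m}+\frac1{m(1-\lambda(\mathbf W_\sigma))}\Big)\le3\alpha L\kappa.$$
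The last step uses $m\kappa\ge1$ and $m\kappa\ge1/(2(1-\lambda(\mathbf W_\sigma)))$.

For independent centered gradients with second moment $s^2$, independent of the schedule, the conditional means vanish and the variance calculation is exact. This gives the limit $\alpha^2s^2\kappa/m$ stated after Theorem 2. ∎

### A.7 Proof of Theorem 4 (stability and excess generalization error)

In the three cases, choose $\sigma$ by Corollary 1, Theorem 2 and Theorem 3, respectively. In the second case, take an outcome with $\kappa(\mathbf W_\sigma)\le2\kappa(\mathbf W)$.

Write $\hat{\mathbf x}_t=\mathbf x_{t-\tau_t}(i_t)$. The consensus model obeys $\mathbf x_{t+1}=\mathbf x_t-\frac\alpha m\mathbf g_t$, so $\|\mathbf x_t-\mathbf x_{t-\tau_t}\|\le\alpha L\overline\tau/m$. Under a uniform schedule, $i_t$ is independent of $\mathbf X_{t-\tau_t}$. In all three cases, Lemma 1 therefore gives, for every dataset,
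$$\big(\mathbb E\|\mathbf x_t-\hat{\mathbf x}_t\|^2\big)^{1/2}\le\Delta:=\alpha L(D+\overline\tau/m).$$

**Stability.** This step follows Deng et al. (2023). Run the algorithm on neighboring datasets with the same indices and schedule. Each consensus update differs from an exact stochastic gradient step by at most $\frac{\alpha\beta}m\|\mathbf x_t-\hat{\mathbf x}_t\|$.

On a shared example, the exact step is nonexpansive, because the loss is convex and $\beta$-smooth and $\alpha/m\le2/\beta$. With probability $1/n$ the examples differ, and the exact steps increase the distance by at most $2\alpha L/m$. Thus
$$\mathbb E\|\mathbf x_{t+1}-\mathbf x'_{t+1}\|\le\mathbb E\|\mathbf x_t-\mathbf x'_t\|+\frac{2\alpha L}{nm}+\frac{2\alpha\beta\Delta}m.$$
Summing over the iterations, averaging, and multiplying by $L$ proves the stability bound.

**Excess generalization error.** Convexity and smoothness at $\hat{\mathbf x}_t$ give
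$$\langle\nabla F_{\mathcal S}(\hat{\mathbf x}_t),\mathbf x_t-\mathbf x^*\rangle\ge F_{\mathcal S}(\mathbf x_t)-F_{\mathcal S}(\mathbf x^*)-\tfrac\beta2\|\mathbf x_t-\hat{\mathbf x}_t\|^2.$$
Given the data, the past and $i_t$, the mean of $\mathbf g_t$ is $\nabla F_{\mathcal S}(\hat{\mathbf x}_t)$. Consequently,
$$\mathbb E\|\mathbf x_{t+1}-\mathbf x^*\|^2\le\mathbb E\|\mathbf x_t-\mathbf x^*\|^2-\frac{2\alpha}m\mathbb E[F_{\mathcal S}(\mathbf x_t)-F_{\mathcal S}(\mathbf x^*)]+\frac{\alpha\beta\Delta^2}m+\frac{\alpha^2L^2}{m^2}.$$
Telescoping and applying Jensen's inequality yield
$$\mathbb E[F_{\mathcal S}(\overline{\mathbf x}_T)-F_{\mathcal S}(\mathbf x^*)]\le\frac{m\|\mathbf x_1-\mathbf x^*\|^2}{2\alpha T}+\frac{\alpha L^2}{2m}+\frac{\beta\Delta^2}2.$$
Combining this with (2) and $\mathbb E F_{\mathcal S}(\mathbf x^*)=F(\mathbf x^*)$ completes the proof. ∎
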